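# The evolution of the contradictory component in random 2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add the 2-clauses on $n$ variables one at a time, in uniformly random order. The contradictory variables form strongly connected blocks, which are born, grow and merge. We prove that in the critical window the excesses of the blocks and their sizes, divided by $n^{1/3}$, converge as a process to a Markov coalescent with multiple mergers. We compute its rates from the asymptotic series of an Airy function, a Brownian functional and the known limiting probability of satisfiability.

The genealogy of the blocks over the whole evolution converges in distribution. In particular, the probability that there are never two blocks at once tends to a constant $q$, the counterpart of the constant $5\pi/18$ for random graphs. We express $q$ as the limit of a rational sequence given by explicit recurrences, and prove that $0.9<q<1$. Unlike in graphs, the excess skips values: the limit process visits a given large excess with probability tending to $1/3$.

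**keywords.** 2-SAT, contradictory component, random process, coalescent, kernels, Airy function, generating functions

## 1 Introduction

### 1.1 Phase transitions as processes

The phase transition of the random graph is understood as a process. Call a component complex if it has more edges than vertices. Janson, Knuth, Łuczak and Pittel [11] followed these components while the edges arrive in random order, and proved that
$$\mathbb P(\text{there are never two complex components at once})\to \frac{5\pi}{18}\approx0.8727 .$$
Janson [10] showed that the number of complex components ever created converges in distribution. Aldous [1] identified the scaling limit of the component sizes as a Markov process, the multiplicative coalescent.

A random 2-SAT formula with $n$ variables becomes unsatisfiable at about $n$ clauses [4, 8], within the window $n(1+\mu n^{-1/3})$ [3]. As $\mu\to-\infty$, it is unsatisfiable with probability asymptotic to $1/(16|\mu|^3)$ [12]. Dovgal [5] treated the contradictory component as the counterpart of the complex part of a graph, introduced its excess, and explained the subcritical probabilities by cubic kernels. He conjectured that the excess and the number of strong components have limit laws in the window, and that the component is strongly connected above it.

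Dovgal, de Panafieu and Ravelomanana [7] then enumerated satisfiable formulae exactly. Ravelomanana [16] recently found the limiting probability of satisfiability in the window, with limit laws for the spine and other parameters. The strong components of critical digraphs are described in [6, 9].

To our knowledge, these results on formulae and digraphs describe the structure at one density at a time. We describe the evolving formula. In a graph, one edge joins at most two components and raises the excess by at most one. A single clause can fuse any number of blocks and raise the excess by any amount, through paths that were already present outside the contradictory component. Our starting point is that these hidden paths can be summed out, leaving a product formula for the probability of a whole history.

### 1.2 Definitions

A *clause* is a disjunction of two literals on distinct variables, and a *formula* is a set of clauses. The clause $(\ell\vee\ell')$ gives the arcs $\bar\ell\to\ell'$ and $\bar\ell'\to\ell$ of the implication digraph. Auxiliary formulae may also contain unit clauses $(\ell)$, which give the arc $\bar\ell\to\ell$.

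We write $\ell\rightsquigarrow\ell'$, and say that $\ell$ *implies* $\ell'$, if there is a directed path from $\ell$ to $\ell'$. The *spine* is the set of literals with $\ell\rightsquigarrow\bar\ell$. A variable and its literals are *contradictory* if both literals lie in the spine. A formula is satisfiable if and only if it has no contradictory variable [2].

**Definition 1 (Blocks).** The *contradictory component* $\mathcal C(F)$ consists of the clauses of $F$ whose variables are all contradictory. Its connected components are the *blocks*. The *size* of a block is its number of variables, and its *excess* is its number of clauses minus its size. Following [13], a formula is *lean* if all its variables are contradictory.

The blocks are exactly the contradictory strong components, and no path leads from one to another [5, Remark 1]. In a lean formula every variable occurs with both signs. Suppressing the variables that occur exactly twice gives the *kernel*. Each edge of the kernel stands for a *chain* of clauses, whose number is the *length* of the edge.

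**Definition 2 (The process).** The $2n(n-1)$ clauses arrive at independent exponential times of mean 1, and $F_n(t)$ is the formula at time $t$. Put
$$p(t)=1-e^{-t},\qquad t_n(\mu)=\frac{1+\mu n^{-1/3}}{2n}.$$

The order of arrival is uniform, and $F_n(t_n(\mu))$ has $n(1+\mu n^{-1/3})+O_{\mathbb P}(\sqrt n)$ clauses.

When a clause $c$ changes the contradictory component, the block containing $c$ absorbs some set $J$ of old blocks. All other blocks are unchanged, because a strong component containing no arc of $c$ was already a strong component. We speak of a *birth* if $J=\emptyset$ and of a *merger* if $|J|\ge2$. The *genealogy* is the rooted tree whose leaves are the births and whose internal nodes are the mergers, over all $t\ge0$.

We use two known facts about the window.

* **(E1)** [16] If clauses are present independently with probability $(1+\mu n^{-1/3})/(2n)$, then the probability of satisfiability converges, locally uniformly in $\mu$, to a continuous function $f:\mathbb R\to(0,1)$.
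* **(E2)** [3] For fixed $\mu$, the spine has expected size $O(n^{2/3})$. Moreover, $f(\mu)=\exp(-\Theta(\mu^3))$ as $\mu\to+\infty$.

Rising and falling factorials are written $\nu^{\overline i}$ and $(\nu)_i$.

### 1.3 Structure of the paper

Section 2 gives the exact probability of a history and attaches rational weights to its steps. In Section 3 we sum these weights in closed form (Theorem 1).

The limit theorems are in Section 4. Theorem 2 identifies the limit process in the critical window. Theorem 3 shows that its successive excesses form a Markov chain, which visits a large value with probability close to $1/3$. Theorem 4 covers the entire evolution, from the empty formula to the complete one, and gives the limiting genealogy and the constant $q$. Conjecture 1 of [5] follows, with its supercritical part holding at all later times simultaneously. Section 5 lists what remains open.

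## 2 Histories of the contradictory component

### 2.1 A product formula

For a set $V$ of variables, let $F/V$ be obtained from $F$ by deleting the clauses inside $V$ and erasing the literals on $V$ from the other clauses. For $|V|=A$, put
$$h_n(t,A)=\mathbb P\big(F_n(t)/V\text{ is satisfiable}\big).$$

**Lemma 1.**
1. If $F'\subset F$, then $\mathcal C(F')=\mathcal C(F'\cap\mathcal C(F))$.
2. Suppose that the restriction $F[V]$ is lean. Then a variable outside $V$ is contradictory in $F$ if and only if it is contradictory in $F/V$.

*Proof.* Every literal on a closed walk through $\ell$ and $\bar\ell$ is contradictory. Hence $\mathcal C$ is idempotent as well as monotone, which gives part 1.

For part 2, each arc $\bar\ell\to\ell$ of a unit clause is realised in $F$ by a path $\bar\ell\to\ell'\rightsquigarrow\bar\ell'\to\ell$ with $\ell'$ on $V$. Conversely, suppose that a path $\ell_0\rightsquigarrow\bar\ell_0$ of $F$ first enters $V$ from $\bar\ell$. Then $\ell_0\rightsquigarrow\bar\ell\to\ell\rightsquigarrow\bar\ell_0$ in $F/V$. So the two spines agree outside $V$. ∎

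**Definition 3 (Steps).** A *step* is a triple $(H,H',c)$, where $H\subset H'$ are lean, $c\in H'\setminus H$ and $\mathcal C(H'-c)=H$. Let $V$ be the set of variables of $H$, and call the other variables of $H'$ *new*. A *foot* is a clause joining a new variable to $V$.

By Lemma 1 there are two kinds of steps. In an *improper* step, $H'=H+c$ and there is no new variable. In a *proper* step, every clause of $H'\setminus H$ contains a new variable, $H'/V$ is lean, and $(H'-c)/V$ is satisfiable. These conditions do not involve the clauses of $H$.

**Lemma 2 (Product formula).** Let $(H_{j-1},H_j,c_j)$, $1\le j\le N$, be steps with $H_0=\emptyset$. Put $m_j=|H_j\setminus H_{j-1}|$, and let $H_N$ have $A$ variables. The probability that $\mathcal C(F_n(\cdot))$ makes exactly these steps up to time $t$, at times $s_1<\dots<s_N\le t$, is
$$\prod_{j=1}^N e^{-s_j}p(s_j)^{m_j-1}\,ds_j\;\cdot\; e^{-t(2A(A-1)-|H_N|)}\,h_n(t,A).\tag{2.1}$$

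*Proof.* This history occurs if and only if the following three conditions hold:

* each $c_j$ arrives at time $s_j$;
* the other clauses of $H_j\setminus H_{j-1}$ arrive before $s_j$;
* $\mathcal C(F_n(t))=H_N$.

Necessity is clear. Conversely, under these conditions Lemma 1 shows, by downward induction on $j$, that the contradictory component before time $s_j$ is contained in $\mathcal C(H_j-c_j)=H_{j-1}$. It equals $H_{j-1}$ on $[s_{j-1},s_j)$.

Given the first two conditions, the third says that no other clause on the variables of $H_N$ has arrived, and that the contracted formula is satisfiable. All these events concern disjoint sets of clauses. ∎

### 2.2 Schemes and their weights

**Definition 4 (Schemes).** Take $v$ labelled vertices. The $j$th has three distinguishable half-edges, two marked $\ell_j$ and one marked $\bar\ell_j$. Take also $i$ labelled feet, each with one half-edge. A *$(v,i)$-scheme* is a perfect matching of all these half-edges.

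To turn a scheme into a formula, replace each edge with marks $\ell,\ell'$ by a chain
$$(\ell\vee y_1),\ (\bar y_1\vee y_2),\ \dots,\ (\bar y_l\vee\ell')$$
on $l\ge2$ fresh variables, omitting the mark at a foot. An edge is *pivotal* if this formula is lean and becomes satisfiable when one clause of its chain is deleted. This depends neither on the lengths nor on the chosen clause.

Put $d=(v+i)/2$. The scheme has $3d-i$ edges, and attaching it by its feet raises the excess by $d$. Let $N(v,i)$ count the schemes with a distinguished pivotal edge, and set
$$\kappa_{i,d}=\frac{2^{\,i-d-v}\,N(v,i)}{v!\,i!},\qquad b_d=\kappa_{0,d},\qquad M_d(\nu)=\sum_i\kappa_{i,d}\,\nu^{\overline i}.\tag{2.2}$$
A scheme with a pivotal edge is connected, so $\kappa_{i,d}=0$ for $i>d+1$. The $\kappa_{i,d}$ play for steps the role that compensation factors play for kernels in [5, 11].

**Example 1.** There are three shapes with $d=1$. An edge joining two feet gives $\kappa_{2,1}=1$. A foot joined to a loop gives $\kappa_{1,1}=1$. Two loops joined by an edge give $\kappa_{0,1}=3/16$.

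Define $w_r$, $g_r$ and $c_r$ as $1/(8^r(2r)!)$ times the number of, respectively, all, lean, and connected lean $(2r,0)$-schemes. Then
$$\sum_{r\ge0} g_ry^r=\exp\sum_{r\ge1} c_ry^r,\qquad w_r=\frac{(6r-1)!!}{8^r(2r)!},\qquad \frac{w_r}{w_{r-1}}=\frac{27}4\Big(r-1+\frac5{36r}\Big).\tag{2.3}$$

A lean scheme has no loop marked $\ell_j,\bar\ell_j$, since then $\ell_j$ could not reach $\bar\ell_j$. In a uniform $(v,0)$-scheme, the expected number of such loops is $2v/(3v-1)\ge2/3$, and the expected number of unordered pairs of them is a third of that. Bonferroni's inequality gives
$$c_r\le g_r\le\tfrac59w_r\qquad(r\ge1).\tag{2.4}$$

## 3 Generating functions and a formal saddle point method

In this section $t$ is a formal variable. Put
$$\omega=e^t-1,\qquad \epsilon_n=\frac{(z/2t)^n}{n!},\qquad \vartheta=z\partial_z,\qquad \mathcal D=t\partial_t+\vartheta,\qquad x=1-z .$$
Note that $\mathcal D\epsilon_n=0$. Let $\mathsf H_s$ be the operator that multiplies the coefficient of $z^n$ by $e^{-s\binom n2}$.

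### 3.1 Two exact identities

Let $G=\mathsf H_{-t}e^{z/t}$, and let $S$ be the exponential generating function of strongly connected digraphs, with weight $z/t$ per vertex and $\omega$ per arc. Inclusion–exclusion on source components gives the classical identity [17, 6]
$$G\cdot\mathsf H_t e^{-S}=1.\tag{3.1}$$
On series divisible by $z^2$, define a linear operator $T$ by
$$T\epsilon_A=e^{-2tA(A-1)}\sum_n\binom nA h_n(t,A)\,\epsilon_n .$$
Define also $Ez^A=z^A\sum t\,\omega^{m-1}\epsilon_Y$. This sum runs over the proper steps from a fixed lean formula with $A$ variables, where the step adds $m$ clauses and $Y\ge1$ labelled new variables.

**Lemma 3.** We have
$$\mathsf H_{-2t}T\phi=G\cdot\mathsf H_{2t}(e^{-S/2}\phi),\tag{3.2}$$
$$\mathcal D\,T\phi=T\big(\mathcal D-2t\vartheta(\vartheta-1)-E\big)\phi.\tag{3.3}$$

*Proof.* Identity (3.2) is a weighted form of the decomposition in [7]; we recall the argument. Give arbitrary weights to lean formulae. Count a formula $F$ on $n$ variables as $\omega^{|F|}\epsilon_n$ times the weight of $\mathcal C(F)$. Let $\phi$ be the resulting series for lean formulae and $\Phi$ the series for all formulae. Lemma 1 gives $T\phi=\mathsf H_{4t}\Phi$.

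A block that is a source is isolated. So a formula is lean exactly when it has no non-contradictory source component. Mark an arbitrary set of such source components, each with a factor $-1$.

If a component and its negation are both marked, they are isolated, and these pairs contribute $e^{S/2}$. The other marked components contribute $e^{-S}$. If they cover $j$ variables and $l$ variables remain, then the arcs leaving them come from an arbitrary subset of $\binom j2+2jl$ clauses. Writing subscripts for homogeneous parts in $z$, we get
$$\phi=e^{S/2}\sum_{j,l}e^{t\left(\binom j2+2jl\right)}(e^{-S})_j\,\Phi_l .$$
Hence $\mathsf H_{2t}(e^{-S/2}\phi)=\mathsf H_te^{-S}\cdot\mathsf H_{2t}\Phi$, and (3.2) follows from (3.1).

For (3.3), classify the moment at which $F_n/V$ becomes unsatisfiable by the step that is made. As in Lemma 2,
$$-\partial_th_n(t,A)=\sum\binom{n-A}{Y}\omega^{m-1}e^{-2t[(A+Y)(A+Y-1)-A(A-1)]}\,h_n(t,A+Y).$$
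Insert this in $\mathcal DT\epsilon_A$ and use $\binom{A+Y}Y\epsilon_{A+Y}=\epsilon_A\epsilon_Y$. ∎

### 3.2 The saddle point lemma

Let $\mathcal A_\alpha$ be the space of series
$$\phi=\sum_{r\ge0}(2t)^rx^{\alpha-3r}\phi_r(z),\qquad \phi_r\text{ entire}.$$
The *leading part* of $\phi$ is $\bar\phi=\sum_r\phi_r(1)x^{\alpha-3r}$. Thus $x$ has order 1 and $t$ has order 3, and we set $2t=1$ in leading parts. Both $\vartheta$ and $\mathcal D$ map $\mathcal A_\alpha$ to $\mathcal A_{\alpha-1}$, and both act on leading parts as $-\partial_x$.

Let $s$ be a non-zero real multiple of $t$. For a series in $\xi$, let $\langle\cdot\rangle$ replace $\xi^{2j}$ by $(2j-1)!!\,(-s/x)^j$ and odd powers by 0.

**Lemma 4.** For $\phi\in\mathbb R[[z,t]]$,
$$\big(\mathsf H_s(e^{-z/s}\phi)\big)(ze^{-z})=e^{-(z-z^2/2)/s}\,x^{-1/2}\,\mathcal E_s\phi(z),$$
where
$$\mathcal E_s\phi=e^{s/8-z/2}\Big\langle\phi(ze^\xi)\exp\Big(-\frac\xi2-\frac zs\big(e^\xi-1-\xi-\tfrac{\xi^2}2\big)\Big)\Big\rangle .$$
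The operator $\mathcal E_s$ is a bijection of each $\mathcal A_\alpha$. The leading part of $\mathcal E_s\phi$ is $e^{-1/2}\langle\bar\phi(x-\xi)e^{-\xi^3/6s}\rangle$.

*Proof.* It suffices to take a monomial $\phi$ and real $s<0$, and to compare coefficients of $z$. If $\eta$ is a centred Gaussian variable of variance $-s$, then
$$e^{-s\binom n2}=e^{s/8}\,\mathbb Ee^{(n-1/2)\eta}.$$
Substitute $\eta=z+\xi$ in the resulting integral. The formula follows from
$$\frac{\eta^2}2-ze^\xi=\frac{z^2}2-z+\frac{x\xi^2}2-z\Big(e^\xi-1-\xi-\frac{\xi^2}2\Big).$$

Consider a term that takes $\xi^{j}s^{-l}$ from the exponential, so that $j\ge3l$, and takes $\xi^{j'}\vartheta^{j'}\phi/j'!$ from $\phi(ze^\xi)$. It carries the power $s^{(j+j')/2-l}$, so finitely many terms contribute to each power of $t$. It raises the order by $j-3l$, so only the cubic term of the exponent contributes to the leading part. Finally, $\mathcal E_s=e^{-z/2}(1+O(t))$ is inverted by a geometric series. ∎

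On leading parts, define
$$\mathcal F_s\bar\phi=e^{-x^3/3s}x^{-1/2}\big\langle\bar\phi(x-\xi)e^{-\xi^3/6s}\big\rangle,$$
and regard it as a formal function of $\sigma=x^2/2$. For $s<0$ and a monomial $\bar\phi$, this is, up to a constant, the Laplace expansion of $\int_1^\infty e^{(u^3/6-\sigma u)/s}\bar\phi(u)\,du$ as $\sigma\to\infty$. Differentiation under the integral and integration by parts give
$$\mathcal F_s\,x=-s\partial_\sigma\,\mathcal F_s,\qquad \mathcal F_s\,\Sigma_s=\sigma\,\mathcal F_s,\qquad\text{where }\Sigma_s=\frac{x^2}2+s\partial_x.\tag{3.4}$$
The coefficients are polynomials in $s$, so (3.4) holds for every $s\ne0$.

### 3.3 Summing the weights

Let
$$P(\sigma)=2(2\sigma)^{1/2}-\tfrac12(2\sigma)^{-1}-\tfrac5{16}(2\sigma)^{-5/2}-\cdots$$
be the formal solution of $P'+P^2=8\sigma$. It is the asymptotic series of $\frac d{d\sigma}\log\mathrm{Bi}(2\sigma)$. For a power series $\Theta$ in $\lambda$, let $[\![\Theta]\!]$ be the result of replacing each $\lambda^j$ by $P^{(j)}(x^2/2)$.

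**Theorem 1.** There is a unique series $k(x)\in x+x^{-2}\mathbb Q[[x^{-3}]]$ such that
$$[\![\,e^{x\lambda^2/4+\lambda^3/24}\,k(x+\lambda/2)\,]\!]=2x\,k(x).\tag{3.5}$$
The weights (2.2) satisfy
$$\sum_{i,d}\kappa_{i,d}\,a^ix^{i-3d-1}=2x^2-2a+\frac{3k'(x)}{2k(x)}-\Big[\!\!\Big[(x+\lambda)\sqrt{\frac{k(x+\lambda)}{k(x)}}\;e^{-a\lambda+x\lambda^2/2+\lambda^3/6}\Big]\!\!\Big].\tag{3.6}$$

*Proof.* We compute the leading parts of both sides of (3.3).

**The operator $E$.** In a proper step that raises the excess by $d$, suppress the new variables of degree two. There remain $i$ feet, $v$ new variables of degree at least three, and $j=v+d$ edges. Since $2j\ge3v+i$, we have $i+j\le3d$, with equality exactly for the shapes of schemes. There are finitely many shapes for each $d$.

For a given shape, the choices of the old ends of the feet are counted by a polynomial in $A$ with leading term $(2A)^i$. Summing over the lengths and over the position of $c$ gives a rational function of $z$ whose only pole is at 1, of order at most $j+1$. The factor $(\omega/t)^{m-1}$ and the constraints on short edges affect only higher orders.

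A step of cubic shape arises from $v!\,2^v\,i!$ labelled descriptions. Hence $E$ maps $\mathcal A_\alpha$ to $\mathcal A_{\alpha-1}$ and acts on leading parts as
$$R=\sum_{i,d}\kappa_{i,d}\,x^{i-3d-1}(-\partial_x)^i .$$

**The operator $T$.** Write $e^{-S}=e^{-z/t}K$ and $T\phi=e^{z/2t}\psi$. By Lemma 4, identities (3.1) and (3.2) become
$$\mathcal E_{-t}1\cdot\mathcal E_tK=x,\qquad \mathcal E_{-2t}\psi=x^{-1/2}\,\mathcal E_{-t}1\cdot\mathcal E_{2t}(K^{1/2}\phi).$$
So $K=xe^z(1+O(t))$ belongs to $\mathcal A_1$, and $\phi\in\mathcal A_\alpha$ implies $\psi\in\mathcal A_\alpha$. Put $k=\bar K/e$ and $B=\mathcal F_{-1/2}1$. Taking leading parts, we get
$$\mathcal F_{1/2}k=1/B,\qquad \mathcal F_{-1}\bar\psi=B\,\mathcal F_1(k^{1/2}\bar\phi).\tag{3.7}$$
Write $\bar\psi=\bar T\bar\phi$.

The operator $\mathcal D$ commutes with $e^{z/2t}$, and $t\vartheta(\vartheta-1)$ raises the order. Apply (3.3) to $\phi=z^2x^{-\nu}$, for $\nu=1,2,\dots$. On these powers $x^{-\nu}$ we obtain
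$$\bar T^{-1}\partial_x\bar T=\partial_x+R .$$

**Conjugation.** By (3.4), $B''=8\sigma B$, so $B'/B=P$. Differentiating the first equation of (3.7) gives $P(\Sigma_{1/2})k=2xk$, where $P(\Sigma_s)$ means $\mathcal F_s^{-1}P\mathcal F_s$.

Next, $\mathcal F_{-1}\partial_x=(\frac12\partial_\sigma^2-\sigma)\mathcal F_{-1}$, and
$$B^{-1}\big(\tfrac12\partial_\sigma^2-\sigma\big)B=\tfrac12\partial_\sigma^2+P\partial_\sigma+3\sigma .$$
The second equation of (3.7) therefore yields
$$\partial_x+R=k^{-1/2}\Big(\frac{x^2}2+3\Sigma_1-P(\Sigma_1)\,x\Big)k^{1/2}.\tag{3.8}$$

Since $\Sigma_s=e^{-x^3/6s}\,s\partial_x\,e^{x^3/6s}$, we have
$$P(\Sigma_s)\bar\phi=[\![\,e^{sx\lambda^2/2+s^2\lambda^3/6}\,\bar\phi(x+s\lambda)\,]\!].$$
Indeed, this holds with a polynomial in place of $P$, by expanding $e^{\lambda\Sigma_s}$. It extends to every power $\sigma^\beta$, because the coefficients on both sides are polynomials in $\beta$ times a common factor. This proves (3.5).

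Each homogeneous part of (3.8) is a differential operator of finite order, so it is determined by its action on the powers $x^{-\nu}$. Comparing symbols, with $a$ in place of $-\partial_x$, gives (3.6).

Finally, for $k=x^\nu$ the two sides of (3.5) differ by $(\nu-1)x^{\nu-2}$ plus lower powers. So (3.5) determines the coefficients of $k$ one after another, and they are rational. ∎

**Corollary 1.** With $\Delta=\sqrt{1-2a}$,
$$\sum_{d\ge1}\kappa_{d+1,d}\,a^{d+1}=(1-\Delta)^2,\qquad\sum_{d\ge1}\kappa_{d,d}\,a^d=\frac32-\frac3\Delta+\frac1{2\Delta^2}+\frac1{\Delta^3}.$$

*Proof.* Give $x$ degree 1 and $a$ degree 2. These sums are the parts of (3.6) of degrees $2$ and $-1$, evaluated at $x=1$. To this precision the bracket in (3.6) equals $xP+\frac32P'+\frac{x^2}2P''$, evaluated at $x^2/2-a$. ∎

**Example 2.** Expanding further gives $k=x-\frac14x^{-2}-\frac12x^{-5}-\frac{175}{64}x^{-8}-\cdots$ and
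$$M_1(\nu)=\nu^{\overline2}+\nu+\tfrac3{16},\qquad M_2(\nu)=\nu^{\overline3}+5\nu^{\overline2}+\tfrac{125}{16}\nu+\tfrac{45}{16},\qquad b_3=\tfrac{58617}{1024}.$$

## 4 Passing to the limit

### 4.1 Two estimates in the critical window

**Lemma 5 (Tightness).** For every $\mu$ and $\eta>0$ there is $L$ such that the following holds for large $n$. With probability at least $1-\eta$, the formula $\mathcal C(F_n(t_n(\mu)))$ has excess at most $L$, its kernel is cubic (possibly empty), and all its lengths lie in $[n^{1/3}/L,\,Ln^{1/3}]$.

*Proof.* Write $F=F_n(t_n(\mu))$ and $p=p(t_n(\mu))$. If $c=(\ell\vee\ell')$ lies in $\mathcal C(F)$, then $\ell$ and $\ell'$ lie in the spine of $F-c$. This is because a shortest path from $\ell$ to $\bar\ell$ uses no arc of $c$. Summing over $c$ gives
$$\mathbb E\big[\,|\mathcal C(F)|;\ \text{the spine has size at most }Qn^{2/3}\big]\le\frac p{1-p}Q^2n^{4/3}.$$
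By (E2), we may therefore assume that $|\mathcal C(F)|\le M=\lfloor L_0n^{1/3}\rfloor$ for a large constant $L_0$.

Consider lean formulae of excess $r\ge1$ whose kernel has $v$ vertices and $j=v+r\le3r$ edges. Label the vertices, and order and orient the edges. The kernel becomes a word of length $2j$, in which the occurrences of one variable have exponential generating function $(e^u-1)^2-u^2$. Taking $u=1$ shows that there are at most $(2j)!\,2^v$ words. Hence the number of such formulae with $m$ clauses is at most
$$\frac{(2j)!}{2^jj!\,v!}(2n)^{m-r}\binom{m-1}{j-1}\le(24r)^r(2n)^{m-r}\binom{m-1}{j-1}.$$

The expected number of them in $F$ with $m\le M$ is then at most
$$e^{|\mu|L_0}\Big(\frac{12r}n\Big)^r\binom Mj\le e^{|\mu|L_0}\frac{(12r)^r(3L_0)^{3r}}{(3r)!},$$
where we used $r\le j\le M$. The right side is summable over $r$ and $j\le3r$, so large excesses are unlikely. For fixed $r$, the left side tends to zero unless $j=3r$, which is the cubic case. In that case, the length vectors with an entry below $n^{1/3}/L$ contribute $O(1/L)$. ∎

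For a standard Brownian motion $W$ and $a\ge0$, let $X_s=2a+\mu s-s^2/2+W_s$, and let $\tau$ be the first zero of $X$. Define
$$h_\mu(a)=\mathbb E\Big[\exp\Big(-\frac12\int_0^\tau X_s\,ds\Big)f(\mu-\tau)\Big].\tag{4.1}$$
This function is positive and continuous, and $h_\mu(0)=f(\mu)$.

**Lemma 6.** If $A/n^{1/3}\to a>0$, then $h_n(t_n(\mu),A)\to h_\mu(a)$.

*Proof.* Put $t=t_n(\mu)$. We run unit propagation on $F_n(t)/V$, a variant of the exploration in [3]. The literals of the unit clauses form the initial queue.

To process a literal $\ell$ of the queue, reveal the clauses $(\bar\ell\vee\bar\ell')$ with $\ell'$ in the queue, and report failure if one is present. Then reveal the arcs from $\ell$ to the unassigned variables, and append their heads to the queue. If both literals of a variable are to be appended, initially or later, keep one and report failure. The exploration continues after a failure. No clause is examined twice.

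The queue lengths satisfy
$$Q_0\sim\mathrm{Bin}(n-A,\,1-e^{-4At}),\qquad Q_{j+1}=Q_j-1+\mathrm{Bin}(n-A-j-Q_j,\,1-e^{-2t}).$$
This is a critical Reed–Frost epidemic with $(2a+o_{\mathbb P}(1))n^{1/3}$ initial infectives. Let $\tau_n$ be its extinction time. By [14, 1], the stopped path $n^{-1/3}Q_{\lfloor sn^{2/3}\rfloor}$ and the time $n^{-2/3}\tau_n$ converge jointly in law to $X_{s\wedge\tau}$ and $\tau$.

Given the queue lengths, a failure of the second kind has probability $O(AtQ_0+t\tau_n)=o_{\mathbb P}(1)$. There is no failure of the first kind with probability $\exp(-t\sum_{j<\tau_n}(Q_j-1))$.

A failure makes the formula unsatisfiable. Without failure, it is satisfiable exactly when the unexamined formula on the remaining $n-A-\tau_n$ variables is. By (E1), the latter has probability $f(\mu-n^{-2/3}\tau_n)+o_{\mathbb P}(1)$. Bounded convergence finishes the proof. ∎

### 4.2 The limiting coalescent

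Record a step as $(\nu,y,d,i,J)$. Here $t_n(\nu)$ is its time, $yn^{1/3}$ is the number of new variables, $d$ is the increase of the total excess, $i$ is the number of feet, and $J$ is the set of absorbed blocks. A block is named by the index of the step that produced it.

The *history up to $\mu$* is the finite sequence of records with $\nu\le\mu$. It determines the excess and the rescaled size $a_B$ of every block $B$ at all times up to $\mu$. With the convention $0^0=1$, put
$$\Gamma(y,d,i,J)=\kappa_{i,d}\,\frac{y^{3d-i}}{(3d-i)!}\sum_{I\subset J}(-1)^{|J\setminus I|}\Big(\sum_{B\in I}a_B\Big)^i .$$
The alternating sum is the total weight of the placements of $i$ feet that touch exactly the blocks of $J$.

**Theorem 2.** For every fixed $\mu$, the history of $F_n$ up to $\mu$ converges in distribution. For each choice of the discrete data, the limit has density
$$h_\mu(y_1+\dots+y_N)\prod_{j=1}^N\Gamma(y_j,d_j,i_j,J_j)\,e^{\nu_jy_j}\tag{4.2}$$
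on $\{\nu_1<\dots<\nu_N\le\mu,\ y_j>0\}$.

These laws define a Markov process on $\mathbb R$, whose state is the finite list of sizes and excesses of the blocks. When the total size at time $\nu$ is $a$, it makes the step $(y,d,i,J)$ at rate
$$\Gamma(y,d,i,J)\,e^{\nu y}\,\frac{h_\nu(a+y)}{h_\nu(a)}\,dy .$$

*Proof.* On the event of Lemma 5 there is no improper step, since its clause would be a kernel edge of length one. Every step has the shape of a scheme, and each of its chains is a union of chains of the final formula. So all but $\eta$ of the probability is carried by finitely many sequences of schemes, with lengths in a compact subset of $(0,\infty)$ on the scale $n^{1/3}$.

We sum (2.1) over such histories. Fix one step, with $m\sim yn^{1/3}$ clauses, and fix its scheme and its pivotal edge. It contributes the following factors.

* The lengths and the position of $c$ can be chosen in $(1+o(1))\,m^{3d-i}/(3d-i)!$ ways.
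* The new variables and their signs can be chosen in $(1+o(1))(2n)^{m-d}$ ways, because only $O(n^{1/3})$ variables are in use.
* The old ends of the feet contribute $(2n^{1/3})^i$ times the alternating sum in $\Gamma$.
* Each step is counted $v!\,2^v\,i!$ times.
* With $s=t_n(\nu)$, we have $e^{-s}p(s)^{m-1}ds=(1+o(1))(2n)^{-m}e^{\nu y}n^{-1/3}d\nu$.

Summation over $m$ contributes $n^{1/3}dy$. The powers of $n$ cancel, and summing over schemes and pivotal edges gives $\Gamma e^{\nu y}\,d\nu\,dy$. By Lemma 6, or by (E1) if $N=0$, the last two factors of (2.1) converge to $h_\mu(\sum y_j)$.

The bound $(2n\,p(s))^{m-1}\le\exp(\nu(m-1)n^{-1/3})$ gives domination as $\nu\to-\infty$. Since $\eta$ is arbitrary, (4.2) has total mass one and is the limit law. The limit laws for different $\mu$ are consistent, because those for finite $n$ are.

Given the history up to $\mu$, with total size $a$, the density of a continuation up to $\mu'$, with total size $a'$, is the product of its own factors times $h_{\mu'}(a')/h_\mu(a)$. This depends only on the current state, which is the Markov property. There is no step in $(\mu,\nu]$ with probability $h_\nu(a)/h_\mu(a)$, and the next step has density $\Gamma e^{\nu y}h_\nu(a+y)/h_\mu(a)$. The rate is the quotient of these two expressions. ∎

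**Corollary 2.** The rescaled time $\nu$ at which the formula becomes unsatisfiable, and the rescaled size $y$ and excess $d$ of its contradictory component at that moment, have limiting joint density
$$b_d\,\frac{y^{3d}}{(3d)!}\,e^{\nu y}h_\nu(y).$$
For every $j\ge2$, the limit process has a merger of $j$ blocks with positive probability.

*Proof.* The first claim concerns the first step, which exists almost surely by (E2). The second follows from $b_1>0$ and $\kappa_{j,j-1}>0$. ∎

### 4.3 The evolution of the excess

Call $(d_j,i_j)_{j\le N}$ the *type* of a history, and put $r_j=d_1+\dots+d_j$. Births are the steps with $i_j=0$. Let
$$\varphi_r(a)=\frac{a^{3r-1}}{(3r-1)!},\qquad I_r(\mu)=\int_0^\infty\varphi_r(a)e^{\mu a}h_\mu(a)\,da\quad(r\ge1),\qquad I_0=f.$$

**Lemma 7.** In the limit process, the history up to $\mu$ has a given type with probability
$$I_{r_N}(\mu)\prod_{j=1}^N\frac{\kappa_{i_j,d_j}\,(3r_{j-1})^{\overline{i_j}}}{3r_j}.\tag{4.3}$$
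The total excess at time $\mu$ equals $r$ with probability $g_rI_r(\mu)$. Given this, for $r\ge1$, there is a single block with probability $c_r/g_r$. The excess tends to infinity almost surely as $\mu\to\infty$.

*Proof.* Put $a_j=y_1+\dots+y_j$. Summing over $J_j$ replaces the alternating sum by $a_{j-1}^{i_j}$. Integrating $\prod e^{\nu_jy_j}$ over the times gives $e^{\mu a_N}/(a_1\cdots a_N)$. The first step contributes $b_{d_1}\varphi_{d_1}(a_1)/(3d_1)$. Formula (4.3) now follows by iterating the beta integral
$$\frac1{a'}\int_0^{a'}\varphi_r(a)\,a^i\,\frac{(a'-a)^{3d-i}}{(3d-i)!}\,da=\frac{(3r)^{\overline i}}{3(r+d)}\,\varphi_{r+d}(a').$$

Next, a lean formula $H$ with $A$ variables equals $\mathcal C(F_n(t))$ with probability $p(t)^{|H|}e^{-t(2A(A-1)-|H|)}h_n(t,A)$. Count as in Theorem 2, without feet or a distinguished clause. Each lean $(2r,0)$-scheme then contributes $I_r(\mu)/(8^r(2r)!)$, which gives the two statements at time $\mu$.

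Finally, requiring $\nu_N\le\mu_0$ multiplies the time integral by $e^{-(\mu-\mu_0)a_N}$. Letting $\mu\to\infty$, we see that a non-empty state is almost surely left. So is the empty state, by (E2). Every step increases the excess. ∎

Call the product in (4.3) the *weight* of the type. Let $u_r$ be the total weight of the types with final excess $r$ and exactly one birth. Lemma 7 gives $0<u_r\le c_r$ for $r\ge1$, and
$$3R\,g_R=\sum_{r=0}^{R-1}g_r\,M_{R-r}(3r),\qquad 3R\,u_R=b_R+\sum_{r=1}^{R-1}u_r\big(M_{R-r}(3r)-b_{R-r}\big),\tag{4.4}$$
with $g_0=1$. Together with Theorem 1 and (2.3), these recurrences give the following values.

| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $c_r$ | $1/16$ | $5/8$ | $32851/3072$ | $261947/1024$ |
| $u_r$ | $1/16$ | $5/8$ | $32839/3072$ | $261743/1024$ |
| $u_r/g_r$ | $1$ | $0.99688\ldots$ | $0.99599\ldots$ | $0.99585\ldots$ |

For $r\ge1$, put
$$\gamma_r=\frac{\mathbb P(\text{the excess visits }r)}{3r\,g_r}.$$
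By (4.3), the probability that the history up to $\mu$ *begins* with a given type of final excess $r$ is its weight times a factor depending only on $r$ and $\mu$. Letting $\mu\to\infty$ and summing over these types identifies the factor:
$$\mathbb P(\text{the history begins with a given type of final excess }r)=3r\gamma_r\cdot\text{weight}.\tag{4.5}$$

**Theorem 3.**
1. The sequences $g_r/w_r$ and $u_r/w_r$ converge to positive limits, and $c_r/g_r\to1$.
2. The successive values of the total excess in the limit process form a Markov chain. As $r\to\infty$, it visits $r$ with probability tending to $1/3$. Its probability of moving from $r$ to $r+d$ tends to
$$\pi(d)=\frac2{d+1}\binom{2d}d\Big(\frac29\Big)^d,\qquad d\ge1.$$

*Proof.* Let $U(a)$ and $U_1(a)$ be the two series of Corollary 1, in that order. Then $\pi(d)=\kappa_{d+1,d}(4/9)^d$. At $a=4/9$ we have $\Delta=1/3$, and therefore
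$$\sum\pi(d)=\frac{U(a)}a=1,\qquad\sum d\,\pi(d)=3,\qquad\sum d(d+1)\pi(d)=aU''(a)=24=U_1(a).\tag{4.6}$$

For large $r$ and $1\le d\le\log^2r$, define
$$\pi_r(d)=\frac{w_{r-d}}{3r\,w_r}\Big(\kappa_{d+1,d}\,(3r-3d)^{\overline{d+1}}+\kappa_{d,d}\,(3r-3d)^{\overline d}\Big).$$
In this range, (2.3) and a direct expansion give
$$\frac{w_{r-d}}{w_r}=\Big(\frac4{27r}\Big)^d\Big(1+\frac{d(d+1)}{2r}+O\Big(\frac{d^4}{r^2}\Big)\Big),$$
$$(3r-3d)^{\overline{d+1}}=(3r)^{d+1}\Big(1-\frac{5d(d+1)}{6r}+O\Big(\frac{d^4}{r^2}\Big)\Big).$$
Both $U$ and $U_1$ have radius of convergence $1/2$, so
$$\pi_r(d)=\pi(d)+\frac{\kappa_{d,d}(4/9)^d-d(d+1)\pi(d)}{3r}+O\Big(\frac{0.9^d}{r^2}\Big).$$
By (4.6), the terms of order $1/r$ cancel on summation:
$$\sum_d\pi_r(d)=1+O(r^{-2}).\tag{4.7}$$

Let $Z$ be the decreasing chain that moves from $r$ to $r-d$ with probability proportional to $\pi_r(d)$. Its jumps have uniformly exponential tails and converge in law to $\pi$. Take $r$ large and start $Z$ at any $R>r$. For a large constant $L$, it visits $[r,r+L]$ with probability at least $1/2$. It then reaches $r$ by unit jumps with probability bounded below. Hence it hits $r$ with probability at least some constant $\delta>0$.

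When both $r$ and $R-r$ tend to infinity, this hitting probability tends to $1/3$. To see this, restart $Z$ at its first position below $r+L$. The overshoot is tight, and the remaining jumps converge to independent samples of $\pi$. Now let $L\to\infty$ and apply the renewal theorem.

Let $y_r$ be either $g_r/w_r$ or $u_r/w_r$. Then $0<y_r\le1$. Dropping non-negative terms in (4.4) gives $y_r\ge\sum_d\pi_r(d)y_{r-d}$. Iterate this inequality until $Z$ first reaches a point $Z^*\le r$, which satisfies $Z^*\ge r/2$. By (4.7),
$$y_R\ge(1-O(1/r))\,\mathbb E\,y_{Z^*}\qquad\text{for all }R>r .$$
Taking one large $r$ shows that $\liminf y_R>0$. Moreover,
$$\liminf_R y_R\ge(1-O(1/r))\Big(\delta y_r+(1-\delta)\inf_{s\ge r/2}y_s\Big).$$
Letting $r\to\infty$ along a sequence that attains $\limsup y_r$ proves convergence.

Since $w_r$ is of order $(27/4)^r(r-1)!$, we also have
$$g_r-c_r\le\sum_{j=1}^{r-1}w_jw_{r-j}=O(w_r/r).$$
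This proves part 1.

By (4.5), the excesses form a Markov chain. Its first positive value is $d$ with probability $b_d\gamma_d$, and for $r\ge1$,
$$\mathbb P(r\to r+d)=\frac{M_d(3r)\,\gamma_{r+d}}{3r\,\gamma_r}.\tag{4.8}$$
By (4.3), the excesses read backwards from any time $\mu$ also form a Markov chain. With $y_r=g_r/w_r$, its transition probabilities satisfy
$$\mathbb P(R\to R-d)=\frac{g_{R-d}\,M_d(3R-3d)}{3R\,g_R}\ge\pi_R(d)\,\frac{y_{R-d}}{y_R}.$$

The ratios telescope along a path, and $y_r$ has a positive limit. So every path from $R$ to its first point at most $r$ has at least $1-o(1)$ times its probability under $Z$, uniformly in $R>r$ as $r\to\infty$. The two path laws are therefore $o(1)$ apart in total variation.

The excess at time $\mu$ tends to infinity, so the probability of visiting $r$ tends to $1/3$. The backward jumps converge in law to $\pi$. By Bayes' formula, so do the forward jumps. ∎

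### 4.4 There are no late births

A *bicycle* [4] consists of literals $\ell_1,\dots,\ell_s$ on distinct variables and $s+1$ distinct clauses
$$(\ell\vee\ell_1),\ (\bar\ell_1\vee\ell_2),\ \dots,\ (\bar\ell_{s-1}\vee\ell_s),\ (\bar\ell_s\vee\ell'),$$
where $\ell$ and $\ell'$ are literals on the same $s$ variables.

Every block contains a bicycle. Take a longest path on distinct variables in the block, an arc of the block entering its first literal, and one leaving its last. These form a bicycle unless the two arcs coincide and close a cycle. If that is forced for every rotation of the cycle, then no arc of the block leaves the cycle, which is impossible.

There are at most $4s^2(2N)^s$ bicycles with $s$ variables taken from a set of $N$. Hence, if $2Nt<1$,
$$\mathbb P(F_N(t)\text{ is unsatisfiable})\le4t\sum_ss^2(2Nt)^s\le\frac{8t}{(1-2Nt)^3}.\tag{4.9}$$

Call a variable *free* if neither of its literals is implied by a contradictory literal. Let $\Omega(t)$ be the set of free variables of $F_n(t)$. It decreases with $t$. Since no path joins two blocks, the variables of a newborn block are free until its birth.

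**Lemma 8.** Given $\Omega(t)=\Omega$ and the clauses of $F_n(t)$ that are not inside $\Omega$, the formula $F_n(t)[\Omega]$ is distributed as $F_{|\Omega|}(t)$ conditioned to be satisfiable.

*Proof.* Write $F=F_n(t)$. Let $\Lambda$ be the set of literals implied by contradictory literals within $F[\Omega^c]$. We claim that $\Omega(t)=\Omega$ if and only if:

* every variable outside $\Omega$ has a literal in $\Lambda$;
* no arc leads from $\Lambda$ to a literal on $\Omega$;
* $F[\Omega]$ is satisfiable.

Necessity is immediate. Under the first two conditions, no arc leaves $\Lambda$ and no arc enters its negation. A closed walk through a literal on $\Omega$ must therefore stay on $\Omega$, and this gives sufficiency. Only the third condition involves clauses inside $\Omega$. ∎

**Lemma 9.** Let $2nt=1+\varepsilon$ with $n^{-1/3}\le\varepsilon\le1$, and put $D=1+1.05\,\varepsilon$. Then
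$$\mathbb P\big(F_n(t)\text{ is unsatisfiable and }|\Omega(t)|>n/D\big)=O\big(1/(n\varepsilon^3)\big).$$

*Proof.* Fix a bicycle with $s$ variables and explore from its $2s$ literals. To process a literal, reveal its arcs to the unreached variables, and queue one head on each variable that is hit. This exploration is independent of the clauses of the bicycle.

Let $Y_j$ be the number of unreached variables after $j$ literals have been processed. Then $Y_0=n-s$ and $Y_{j+1}\sim\mathrm{Bin}(Y_j,e^{-2t})$. The exploration ends at a time $\tau$ with $\tau=n+s-Y_\tau$. If the bicycle lies in a block, then $|\Omega(t)|\le Y_\tau$.

We use the martingale $(Y_j)_l\,e^{2tlj}$, familiar from epidemic theory [15], with $l=\lfloor0.55\,\varepsilon n/D\rfloor$. Put $\rho=l/n$. For an integer $u\in[n/D,n]$,
$$\log\frac{(n)_l}{(u)_l}\le n\int_{u/n}^1-\log\Big(1-\frac\rho\xi\Big)d\xi\le(n-u)\rho\Big(\sqrt D+\sum_{j\ge2}\frac{(\rho D)^{j-1}}j\Big).$$
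Here we used that the mean of $\xi^{-2}$ on $[u/n,1]$ is $n/u\le D$. The last bracket is at most $1+0.525\varepsilon+0.46\varepsilon\le2nt$. Hence
$$(u)_l\,e^{2tl(n-u)}\ge(n)_l .$$
Optional stopping now gives
$$\mathbb P(Y_\tau\ge n/D)\le e^{-2tls}\,\frac{(n-s)_l}{(n)_l}\le e^{-\rho(2+\varepsilon)s}.$$

For large $n$ we have $\rho\ge0.53\,\varepsilon/(1+\varepsilon)$. Also $\log(1+\varepsilon)\le\varepsilon(2+\varepsilon)/(2+2\varepsilon)$. Summing over bicycles bounds the probability in the lemma by
$$4t\sum_ss^2(1+\varepsilon)^se^{-\rho(2+\varepsilon)s}\le4t\sum_ss^2e^{-0.045\,\varepsilon s}=O\big(1/(n\varepsilon^3)\big).\qquad∎$$

**Lemma 10.** As $\mu\to\infty$,
$$\limsup_{n\to\infty}\mathbb P\big(\text{a block is born after time }t_n(\mu)\big)=O(\mu^{-3}).$$

*Proof.* By (E2), we may discard the event that $F_n(t_n(\mu))$ is satisfiable. Write $2nt=1+\varepsilon$, and cover the range $\mu n^{-1/3}\le\varepsilon\le1$ by consecutive intervals $(\varepsilon,1.01\varepsilon]$.

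A birth in one such interval $(t,t']$ makes $F_n(t')[\Omega(t)]$ unsatisfiable. By Lemma 9, we may assume that $|\Omega(t)|\le n/D$, so that $2|\Omega(t)|t'\le1-0.019\varepsilon$. Conditioning on satisfiability at time $t$ only increases the probability of satisfiability at time $t'$. So Lemma 8 and (4.9) bound the probability of a birth by $O(1/(n\varepsilon^3))$. These bounds sum to $O(\mu^{-3})$.

At time $1/n$ we may assume that $|\Omega|\le n/2.05$. Then at least $n/2$ literals are implied by contradictory literals. For each variable of $\Omega$, they give at least $n$ absent clauses whose arrival would end its freedom. None of these arrives by time $t\ge1/n$ with probability at most $e^{1-nt}$. These events are independent of each other and of the clauses inside $\Omega$.

A birth in $(t,1.01t]$ requires a bicycle, present at time $1.01t$, on variables that are free at time $t$. By (4.9), the conditioning in Lemma 8 costs a factor of at most 2. The probability is therefore at most
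$$9t\sum_{s\ge1}s^2\Big(\frac{2.02}{2.05}\,nt\,e^{1-nt}\Big)^s=O(nt^2e^{-nt}).$$
The sum over $t=1.01^j/n$, $j\ge0$, is $O(1/n)$. ∎

### 4.5 The genealogy of the blocks

**Theorem 4.** Let all $2n(n-1)$ clauses arrive in uniformly random order.

1. The genealogy of the blocks converges in distribution to the genealogy of the process of Theorem 2, which is almost surely a finite tree.
2. If $\mu_n\to\infty$, then with probability tending to one there is exactly one block at every time $t\ge t_n(\mu_n)$.
3. With $u_r$ and $g_r$ given by (4.4) and Theorem 1,
$$\lim_{n\to\infty}\mathbb P(\text{there are never two blocks at once})=q:=\lim_{r\to\infty}\frac{u_r}{g_r}.$$
Moreover, $0.9<q<1$. In particular, $q>5\pi/18$.

*Proof.* By Lemma 7 and Theorem 3, the limit process has exactly one block at time $\mu$ with probability tending to one as $\mu\to\infty$. By Lemma 10 and Theorem 2, a birth after $\mu$ has probability $O(\mu^{-3})$, both for large $n$ and in the limit. Outside these exceptional events there is one block at all later times, and the genealogy is determined by the history up to $\mu$. Parts 1 and 2 follow from Theorem 2.

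There are never two blocks exactly when there is only one birth. Given that the excess at time $\mu$ is $r\ge1$, there has been only one birth with probability $u_r/g_r$. Letting $\mu\to\infty$ gives the formula for $q$. We have $q<1$ because (4.2) gives two births positive probability.

For the lower bound, classify the second birth by the excess $r$ just before it and by its own excess $d$. By (4.5),
$$1-q=\sum_{r,d\ge1}u_r\,b_d\,\gamma_{r+d}.$$
Since $M_1(3r)\ge3r(3r+2)$, formula (4.8) gives $\gamma_{r+1}\le\gamma_r/(3r+2)$. Hence
$$\gamma_{r+d}\le\beta(r,d)\,\gamma_r,\qquad\text{where }\beta(r,d)=\prod_{j=r}^{r+d-1}\frac1{3j+2}.$$

For $r\le d$, use $\gamma_{r+d}\le\beta(r,r)\gamma_d$ and $\sum_db_d\gamma_d=1$. These terms contribute at most $\sum_ru_r\beta(r,r)$.

For $r>d$, use $u_r\gamma_r\le1/(3r)$ and the telescoping bound
$$\frac{\beta(r,d)}{3r}\le\frac{\beta(r-1,d)-\beta(r,d)}{3d}.$$
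These terms contribute at most $\sum_db_d\beta(d,d)/(3d)$.

Since $b_j/(3j)\le u_j\le c_j$, we obtain
$$1-q\le2\sum_{j\ge1}c_j\,\beta(j,j).$$
By (2.3), consecutive terms of the sequence $w_j\beta(j,j)$ have ratio at most $9/16$, and $w_4\beta(4,4)<0.0175$. Using the table for $j\le3$ and (2.4) for $j\ge4$, we conclude that
$$1-q\le2\Big(\frac1{80}+\frac5{704}+\frac{10.7}{2618}+\frac59\cdot\frac{16}7\cdot0.0175\Big)<0.092 .\qquad∎$$

## 5 Conclusions and open problems

The analogy with random graphs proposed in [5] extends to the whole evolution. In both models the history is governed by cubic kernels, has a Markovian scaling limit, and contains a number of births that is bounded in probability. The dynamics are different, however. A formula has mergers of any number of blocks, it skips two thirds of the large excesses on average, and it is more likely than a graph to grow from a single seed.

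We have not found a closed form for $q$. The first ratios $u_r/g_r$ suggest that it exceeds $0.99$, but we have proved only that $0.9<q<1$.

**Problem 1.** Find the rate of convergence of $u_r/g_r$, with explicit constants. Can $q$ be written as an integral of Airy functions?

The rest of the formula sees the blocks only through their total size, because no path joins two of them. This fails for the strong components of a digraph.

**Problem 2.** Find the limiting probability that the random digraph process never has two complex strong components at once.

The recurrences (4.4) involve neither the time scale nor the function $f$, which suggests that $q$ is universal.

**Conjecture 1.** Fix $D\ge2$. Choose uniformly a formula on $n$ variables in which every literal occurs exactly $D$ times, and reveal its clauses in random order. Then the genealogy of the blocks has the same limit as in Theorem 4.
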